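\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}

\begin{document}

\title{Short-Term Fairness of Finite-State Random Access: A $\log^*$ Law for Anonymous Nodes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Bandit-based random access can combine throughput close to 1 with short-term fairness once its parameters are tuned to the number of nodes $n$. This paper asks what a learner of fixed size can achieve. We consider anonymous saturated nodes on an error-free collision channel, each with $s$ private states and with nonzero probabilities bounded below by a constant. Whatever the feedback, a constant Jain index requires windows of $\Omega(n\log^{(s)}n)$ slots, where $\log^{(s)}$ is the $s$-fold logarithm. Conversely, from a synchronous start, a scheme with global rewards, fair coins and no knowledge of $n$ attains long-run throughput and Jain index arbitrarily close to 1 on windows of $O(n\log^{(s-O(1))}n)$ slots. Hence $\log^*n\pm O(1)$ private states are necessary and sufficient for windows of linear length. With local rewards, a fixed total number of states forces exponentially long windows. We also prove that under Poisson arrivals of single-packet nodes, every scheme with finitely many private states and probabilities bounded below is unstable at every positive rate, whatever the feedback.
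\end{abstract}

\section{Introduction}

A saturated random access network can reach throughput 1 by letting one node keep the channel. The difficulty is to pass the channel around quickly. If $n$ nodes are to receive comparable service in a window of $T$ slots, then $T$ must be at least of order $n$. Reaching this order means singling out a new node every few slots, although the nodes have no identities and all run the same rule.

Zhao and Dai \cite{ZD}, building on \cite{PD}, studied this tradeoff for two bandit-based schemes. MTOA-L uses \emph{local rewards}: a node learns only whether its own packet got through. MTOA-G uses \emph{global rewards}: all nodes learn whether some packet got through. According to their analysis, MTOA-G reaches throughput $1-\varepsilon$ and Jain index $1-\delta$ on windows of
\begin{equation}\label{eq:mtoag}
T\approx \frac{(e-1)n}{\varepsilon\delta}
\end{equation}
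slots, for large $n$ and small $\delta$. To do so, each node is given $n-1$ null actions, so that it contends with probability $1/n$. Thus the learner grows with the network, and its designer must know $n$.

Two questions follow. How large must a learner be to obtain this tradeoff? And is the advantage of global rewards found in \cite{ZD} a property of the two schemes, or of the feedback?

\subsection{Random Access with Limited Memory}

Park and van der Schaar \cite{PS} showed that, with $n$ known, nodes that remember $n-1$ slots can converge to time division. They also showed that one slot of memory gives throughput close to 1 at the price of a long delay. For unknown $n$, Szczech \emph{et al.} \cite{SALSA} recently reported simulations in which a softmax bandit is fair at throughput close to $e^{-1}$. These works do not bound what a learner of a given size can do.

Tree algorithms \cite{Cap,TM} need only fair coins and no knowledge of $n$, and they serve $n$ nodes in $O(n)$ expected slots. Each node, however, stores its position in a stack whose depth grows like $\log n$.

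The closest work on bounded memory is that of Gilbert and Newport \cite{GN} on beeping networks. They measure a protocol by its number of states and its smallest probability, as we do. They prove state bounds for leader election and, following an idea from population protocols \cite{AADFP}, let the population simulate counters. Constant memory suffices there to elect one node, with high probability, in polylogarithmic time. Fairness depends on a different quantity, the rate at which \emph{distinct} nodes can be elected.

For Poisson arrivals, Aldous \cite{Aldous} proved that binary exponential backoff is unstable, and Goldberg and Lapinskas \cite{GL} recently proved the same for all backoff protocols. In those protocols a silent node does not hear the channel.

\subsection{Memory, Feedback and the Fairness Horizon}

Call the shortest window on which a prescribed Jain index is reached the \emph{fairness horizon}. We consider anonymous nodes with $s$ private states whose nonzero probabilities are at least a constant $\gamma$. Our results are as follows.

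\begin{enumerate}
\item For any feedback, the horizon is $\Omega(n\log^{(s)}n)$, even if the scheme is designed for the given $n$ (Theorem~\ref{th:converse}). No learner of fixed size matches \eqref{eq:mtoag} for all $n$.
\item With global rewards, fair coins and a synchronous start, a scheme that does not know $n$ has long-run throughput close to 1 and horizon $O(n\log^{(s-O(1))}n)$ (Theorem~\ref{th:bsa}). This determines the number of private states needed for a linear horizon as $\log^*n$, up to an additive constant.
\item With local rewards and a fixed total number of states, the horizon is $e^{\Omega(n)}$. A linear horizon takes $\Theta(\log\log n)$ bits per node, where the upper bound is for known $n$ (Theorem~\ref{th:local}). With global rewards it takes $\log_2\log^*n+O(1)$ bits.
\item Under Poisson arrivals of single-packet nodes, the expected backlog grows linearly at every positive rate, for any feedback (Theorem~\ref{th:poisson}).
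\end{enumerate}

Section~\ref{sec:model} gives the model. Section~\ref{sec:converse} presents the lower bound, and Section~\ref{sec:bsa} the scheme that approaches it. Local rewards are treated in Section~\ref{sec:local} and Poisson arrivals in Section~\ref{sec:poisson}. Section~\ref{sec:concl} concludes. The proofs are in the appendices.

\section{System Model}\label{sec:model}

There are $n$ saturated nodes and one receiver. Time is divided into slots $t=0,1,\ldots$, and ``time $t$'' means the start of slot $t$. A slot is a success if exactly one node transmits, and that node is then said to be served. Feedback is free of errors.

We write $\lg x=\log_2\max\{x,2\}$. Its $k$-fold iterate is $\lg^{(k)}x$, with $\lg^{(0)}x=x$, whereas $\lg^kx$ is its $k$th power. The least $k$ with $\lg^{(k)}x\le2$ is $\lg^*x$.

\subsection{Finite-State Access Schemes}

Each node holds a \emph{private state} in $\{1,\ldots,s\}$ and a \emph{common state}, which is the same at all nodes. All nodes follow the same rule. In each slot:
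\begin{enumerate}
\item Each node independently transmits with a probability determined by its private state and the common state.
\item A transmitter learns whether it succeeded, and the receiver may broadcast a message to all nodes.
\item Each node independently draws its next private state. The distribution is determined by its two states, its action and what it observed. The next common state is a function of the current one and the broadcast.
\end{enumerate}
This is an \emph{$(s,\gamma)$-scheme}, $0<\gamma\le\frac12$, if every outcome of a draw in 1) or 3) has probability 0 or at least $\gamma$. The case $\gamma=\frac12$ is that of fair coins.

With \emph{local rewards} nothing is broadcast. With \emph{global rewards} the broadcast tells whether the slot was a success. With \emph{arbitrary feedback} it may be any function of the history of the network and the current actions. This includes idle/success/collision feedback and the exact number of transmitters.

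The set of common states may be infinite unless we say otherwise. The \emph{total} number of states is the number of pairs of a private and a common state, and its binary logarithm is the memory of a node in bits.

An anonymous learner with fixed memory that uses a bounded number of random bits per slot is an $(s,\gamma)$-scheme for some fixed $s$ and $\gamma$. The strategy learned by MTOA-G with $n-1$ null actions is a $(2,1/n)$-scheme.

\subsection{Throughput and Fairness Horizon}

Let $x_i$ be the number of successes of Node $i$ in slots $t,\ldots,t+T-1$. The Jain index \cite{Jain} of this window is
\begin{equation}
J_T(t)=\frac{(\sum_i x_i)^2}{n\sum_i x_i^2},
\end{equation}
taken as 0 if there is no success. The long-run index and the fairness horizon at level $J\in(0,1]$ are
\begin{align}
\bar J_T&=\liminf_{H\to\infty}\frac1H\sum_{t<H}\E J_T(t),\\
T_J&=\inf\{T:\bar J_T\ge J\}.
\end{align}
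The network throughput $\hat\lambda_{out}$ is the lower limit of the expected fraction of successes among the first $H$ slots.

Let $N_T(t)$ be the number of distinct nodes served in the window. The Cauchy--Schwarz inequality gives
\begin{equation}\label{eq:distinct}
J_T(t)\le N_T(t)/n.
\end{equation}

\section{A Limit for All Finite-State Schemes}\label{sec:converse}

A node cannot succeed while another node copies its every move. Among $m$ nodes in the same state, it takes on the order of $\log m$ slots until one has shed all its copies. To keep serving new nodes in the meantime, the network needs a reserve of about $\log m$ nodes in another state. That reserve in turn needs one of about $\log\log m$ nodes, and so on. Each reserve occupies a private state. The following theorem shows that no scheme can avoid this hierarchy.

\begin{theorem}\label{th:converse}
Consider any $(s,\gamma)$-scheme with arbitrary feedback and arbitrary initial private states. The scheme may depend on $n$. If $\E J_T(t)\ge J$ for some $t$, then
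\begin{equation}\label{eq:converse}
T\ \ge\ \frac{J^2\gamma^5}{704}\; n\,\frac{\lg^{(s-1)}n}{\lg^{(s)}n}.
\end{equation}
The same bound holds for $T_J$.
\end{theorem}
\textit{Proof:} See Appendix~\ref{ap:converse}.

Since $y\ge\frac12\lg^2y$ for $y\ge1$, it follows that
\begin{equation}\label{eq:converse2}
T_J\ge \frac{J^2\gamma^5}{1408}\,n\lg^{(s)}n .
\end{equation}
The theorem makes no assumption on the throughput. The factor $\lg^{(s)}n$ therefore cannot be removed by wasting more slots, by richer feedback or by a larger common state.

\section{Bounded-Stack Access with Global Rewards}\label{sec:bsa}

We now build the hierarchy of reserves. The resulting scheme, Bounded-Stack Access (BSA), has a stack depth $k\ge1$ and a frame length $M\ge2$. It is a tree algorithm with very uneven splits: from $m$ nodes it separates a sample of size polylogarithmic in $m$, without any node storing an estimate of $m$.

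\subsection{Frames and Elections}

A set of nodes is represented by a flag at each member. To \emph{halve} a set, each member tosses a fair coin and leaves on tails. Exactly one node, the \emph{holder}, owns the channel. Time is divided into frames of $M$ slots, and the holder transmits alone in slots $3,\ldots,M$ of each frame. The first two slots carry one of two operations.

\textsc{Test}$(S)$: In slot 1, the holder and all members of $S$ transmit. In slot 2, the holder transmits alone, except that it stays silent if it belongs to $S$ and slot 1 succeeded. Both slots succeed if $S=\emptyset$, and exactly one succeeds otherwise. All nodes thus learn whether $S$ is empty.

\textsc{Claim}$(S)$: In slot 1, only the members of $S$ transmit. If the slot succeeds, its transmitter becomes the holder. In slot 2, the holder transmits alone.

Each frame loses at most one slot, and all its successes belong to the node that is the holder at its end.

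For nonempty $S$, the procedure \textsc{Elect}$(S)$ starts with $S'=S$ and repeats the following round. Run \textsc{Claim}$(S')$, and return the new holder if it succeeds. Otherwise halve a copy of $S'$, test the copy, and replace $S'$ by it if it is nonempty. This is the classical coin-flipping election \cite{Prod}. Using a known transmitter to tell idle slots from collisions is also a known device \cite{MB}.

The first holder is chosen in a start-up phase, which all nodes begin in slot 0 as candidates. In even slots the candidates transmit, and their set is then halved. In odd slots every node transmits with probability $\frac12$. The first node to succeed becomes the holder, and the frames begin.

\subsection{Sampling and the Stack}

The scheme runs in \emph{epochs}, each made of \emph{steps}. A node is either \emph{active}, \emph{retired}, or \emph{waiting} at a depth in $\{1,\ldots,k\}$. The active set is denoted by $A$, and it contains all nodes at the start of an epoch. Algorithm~\ref{alg} describes one step. Every emptiness condition in it is evaluated by \textsc{Test}.

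\begin{algorithm}[t]
\caption{One step of BSA}\label{alg}
\begin{algorithmic}
\State $X\gets A$; $C\gets\emptyset$. \Comment{Measure}
\Repeat
\State Halve $X$; add \textsc{Elect}$(A\setminus C)$ to $C$.
\Until{$X=\emptyset$ or $A\setminus C=\emptyset$}
\State $R\gets C$; $U\gets C$. \Comment{Subtract}
\Repeat
\State $U'\gets\emptyset$.
\While{$U\ne\emptyset$}
\State Remove \textsc{Elect}$(U)$ from $U$.
\State If $U\neq\emptyset$, move \textsc{Elect}$(U)$ from $U$ to $U'$.
\EndWhile
\State $U\gets U'$.
\If{$U\ne\emptyset$}
\State Six times: if $R\ne\emptyset$, remove \textsc{Elect}$(R)$ from $R$.
\EndIf
\Until{$U=\emptyset$}
\State $Y\gets A$. \Comment{Sample}
\While{$R\ne\emptyset$}
\State Remove \textsc{Elect}$(R)$ from $R$; halve $Y$.
\EndWhile
\State Retire $C$; $A\gets A\setminus C$; $Y'\gets Y\setminus C$. \Comment{Update}
\State Test $A$, $Y'$, $A\setminus Y'$, depth $1$ and depth $k$.
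\If{$Y'\ne\emptyset$, $A\setminus Y'\ne\emptyset$ and depth $k$ is empty}
\State Push: raise all depths by 1;
\State put $A\setminus Y'$ at depth 1; $A\gets Y'$.
\ElsIf{$A=\emptyset$ and depth 1 is nonempty}
\State Pop: lower all depths by 1; depth 0 becomes $A$.
\ElsIf{$A=\emptyset$}
\State Start a new epoch with all nodes active.
\EndIf
\end{algorithmic}
\end{algorithm}

Let $m=|A|$ at the start of a step. The first part stores a number $\ell=|C|\approx\log_2m$ in unary, one unit per elected node. Each pass of the second part replaces $|U|$ by $\lfloor|U|/2\rfloor$, so this part ends with
\begin{equation}\label{eq:rho}
|R|=\rho:=\max\{0,\ \ell-6\lfloor\log_2\ell\rfloor\}.
\end{equation}
The third part keeps each active node in $Y$ with probability $2^{-\rho}$, so $Y$ typically has on the order of $\lg^6m$ members. Counters spread over a population go back to \cite{AADFP,GN}. Here the elections that operate the counters also hand out the channel, and their winners retire for the rest of the epoch.

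\subsection{Throughput and Short-Term Fairness}

\begin{theorem}\label{th:bsa}
There are absolute integer constants $c_1,c_2$ with the following property. For all $k\ge1$ and $M\ge2$, BSA is a $(k+c_1,\frac12)$-scheme with global rewards and at most $c_1M$ common states, and it does not depend on $n$. For all $n,T\ge1$, if the nodes start synchronously, then
\begin{equation}\label{eq:bsa}
\hat\lambda_{out}\ge1-\frac1M,\qquad
\bar J_T\ge1-\frac{c_2Mn\,(\lg^{(k+1)}n)^4}{T}.
\end{equation}
The start-up phase ends almost surely, and with probability greater than $\frac12$ within $2\lceil\log_2n\rceil+5$ slots.
\end{theorem}
\textit{Proof:} See Appendix~\ref{ap:bsa}.

If the candidates die out without a success, the start-up can take exponentially long. It occurs only once and does not affect \eqref{eq:bsa}. Interleaving $b$ independent candidate sets makes it end within $O(b\lg n)$ slots with probability at least $1-2^{-b}$, using $2^b$ further private states.

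Take $M=\lceil1/\varepsilon\rceil$ and note that $\lg^4y=O(y)$. Then \eqref{eq:converse2} and \eqref{eq:bsa} give the following law.

\begin{corollary}\label{cor}
Let $\varepsilon,\delta\in(0,1)$, and assume global rewards and a synchronous start.
\begin{enumerate}
\item For $s>c_1$, the least horizon $T_{1-\delta}$ among $(s,\gamma)$-schemes with $\hat\lambda_{out}\ge1-\varepsilon$ is
\[
\Omega\bigl(n\lg^{(s)}n\bigr)\quad\text{and}\quad O\bigl(n\lg^{(s-c_1)}n\bigr).
\]
The constants depend only on $\varepsilon$, $\delta$ and $\gamma$.
\item If an $(s,\gamma)$-scheme has $T_{1-\delta}\le cn$, then
\begin{equation}\label{eq:law}
s+\lg^*(1/\gamma)\ \ge\ \lg^*n-O(1),
\end{equation}
where the constant depends only on $c$ and $\delta$.
\item For $k=\max\{1,\lg^*N\}$, BSA has $\lg^*N+O(1)$ private states. It gives $\hat\lambda_{out}\ge1-\varepsilon$ and $T_{1-\delta}=O(n/(\varepsilon\delta))$ simultaneously for all $n\le N$, with absolute constants.
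\end{enumerate}
\end{corollary}

MTOA-G and BSA lie at the two ends of \eqref{eq:law}. The former has two private states and $\gamma=1/n$. The latter attains the order of \eqref{eq:mtoag} with fair coins and $\log_2k+\log_2(1/\varepsilon)+O(1)$ bits per node in total.

\section{Local Rewards Versus Global Rewards}\label{sec:local}

In BSA, a waiting node follows the stack by listening. Under local rewards a silent node hears nothing, and the loss turns out to be exponential.

\begin{theorem}\label{th:local}
Let $n\ge2$.
\begin{enumerate}
\item Consider an $(s,\gamma)$-scheme with local rewards and $K$ states in total, which may depend on $n$. If $\E J_T(t)\ge J$ for some $t$, then
\begin{equation}\label{eq:local}
T\ge n^{-2}\exp\bigl(J\gamma^{6K^2}n\bigr).
\end{equation}
The same bound holds for $T_J$.
\item For known $n$, a scheme with local rewards, fair coins and $\lceil\log_2n\rceil+1$ states in total has $\hat\lambda_{out}\ge\frac18$ and $\bar J_T\ge1-8n/T$.
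\end{enumerate}
\end{theorem}
\textit{Proof:} See Appendix~\ref{ap:local}.

For fixed $\gamma$ and $J$, even a polynomial horizon thus requires $K=\Omega(\sqrt{\log n})$, that is, $\frac12\log_2\log_2n-O(1)$ bits. Table~\ref{tab} collects the results. For learners of fixed size, the one broadcast bit of global rewards reduces the horizon from exponential to almost linear. Further feedback saves at most a constant number of private states in Corollary~\ref{cor}.

\begin{table}[t]
\caption{Fairness horizon for fixed $\gamma$ and fixed $J<1$}\label{tab}
\centering
\begin{tabular}{|l|c|c|}
\hline
Feedback & Fixed total memory & Bits for horizon $O(n)$\\ \hline
Local & $e^{\Omega(n)}$ & $\Theta(\log\log n)$\\ \hline
Global & $n\lg^{(s-O(1))}n$ & $\log_2\lg^*n+O(1)$\\ \hline
Arbitrary & $n\lg^{(s-O(1))}n$ & $\log_2\lg^*n+O(1)$\\ \hline
\end{tabular}
\end{table}

\section{Instability Under Poisson Arrivals}\label{sec:poisson}

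The same obstruction acts on unsaturated networks. Suppose the network starts empty. During each slot a Poisson number of nodes with mean $\lambda>0$ arrives, independently of the past. A new node is present from the next slot, is told the common state, and may start in any private state. It has one packet and leaves when served. Let $Q_T$ be the number of nodes present at time $T$.

\begin{theorem}\label{th:poisson}
For every $s$, $\gamma$ and $\lambda>0$ there is $\mu>0$ such that every $(s,\gamma)$-scheme with arbitrary feedback satisfies
\begin{equation}
\E Q_T\ge\mu T\qquad\text{for all }T.
\end{equation}
In particular, its throughput is at most $\lambda-\mu$.
\end{theorem}
\textit{Proof:} See Appendix~\ref{ap:poisson}.

Neither restriction on the scheme can be dropped. Tree algorithms use fair coins and an unbounded private counter \cite{Cap,TM}. Controlled Aloha uses one private state and arbitrarily small probabilities \cite{HvL}. Both are stable at small positive rates.

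\section{Conclusion}\label{sec:concl}

For anonymous nodes with probabilities bounded below, each private state removes one level of logarithm from the fairness horizon, up to a constant number of states. Global rewards suffice to achieve this at throughput close to 1 without knowledge of the network size. With local rewards and fixed total memory, the horizon is exponential.

These are scaling laws. The constant $c_2$ produced by our proof is very large, and we do not claim that BSA outperforms a tuned MTOA-G at practical network sizes. The exact additive constant in the number of states remains open. So does achievability when the feedback is noisy or saturated nodes join and leave.

\appendices

\section{Proof of Theorem~\ref{th:converse}}\label{ap:converse}

The two lemmas below hold for every $(s,\gamma)$-scheme with arbitrary feedback, in both the saturated and the Poisson model. Their expectations are conditional on any history up to time $t$. The first is an indistinguishability argument in the spirit of \cite[Lemma~1]{GN}.

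\begin{lemma}\label{lem:twin}
Take $m$ nodes that have the same private state at time $t$. The expected number of them served in $[t,t+W)$ is at most
\[
f(m,W)=m(1-\gamma^{2W})^{m-1}.
\]
For $0<\eta\le\frac12$, we have $f(m,W)\le\eta$ whenever $m\ge2\gamma^{-4W}\ln(2/\eta)$.
\end{lemma}

\begin{IEEEproof}
Fix one of the nodes, say $i$. Call another of them a \emph{twin} as long as it has taken the same actions and visited the same states as $i$ since time $t$. Let $\nu_u$ be the number of twins at time $t+u$. A success of $i$ leaves no twin.

Given the past and the action of $i$, each twin takes that action independently with probability at least $\gamma$. Those that do make the same observation as $i$. Given also all actions, the feedback and the new state of $i$, each of these moves to that state independently with probability at least $\gamma$. Hence, with $0^0=1$,
\[
\E\bigl[(1-y)^{\nu_{u+1}}\mid\text{past}\bigr]\le(1-\gamma^2y)^{\nu_u},\qquad 0\le y\le1.
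\]
Iterating from $y=1$ gives $\Pr\{\nu_W=0\}\le(1-\gamma^{2W})^{m-1}$. Summing over $i$ proves the first claim.

Put $p=\gamma^{2W}$. Since $me^{-pm/2}\le2/(ep)$, we have
\[
f(m,W)\le e\,me^{-pm}\le(2/p)e^{-pm/2}.
\]
The condition on $m$ gives $pm/2\ge p^{-1}\ln(2/\eta)$. As $\ln(2/\eta)\ge1$, this is at least $\ln(2/\eta)+\ln(1/p)$, which proves the second claim.
\end{IEEEproof}

For $0<r\le1$, put $W_0=1$ and, for $j\ge1$,
\begin{equation}\label{eq:W}
a_j=2\gamma^{-4W_{j-1}}\ln\frac{2^{j+1}}{r},\qquad W_j=\Bigl\lceil\frac{ja_j}{r}\Bigr\rceil .
\end{equation}
The sequence $W_j$ is strictly increasing.

\begin{lemma}\label{lem:rate}
If $T\ge W_s$, the expected number of distinct nodes that are present at time $t$ and served in $[t,t+T)$ is at most $4rT$.
\end{lemma}

\begin{IEEEproof}
Call a node \emph{unserved} if it was present at time $t$ and has not been served since. We cut time from $t$ onward into blocks whose lengths are chosen adaptively.

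At the start of a block, group the unserved nodes by private state. Let $m_1\le\cdots\le m_s$ be the group sizes, zeros included. Let $j$ be the largest index with $m_j\le a_j$, or $j=0$ if there is none. Give the block length $W_j$.

The first $j$ groups together contain at most $rW_j$ nodes, by \eqref{eq:W}. For $i>j$ we have $m_i>a_i$ and $W_j\le W_{i-1}$. By Lemma~\ref{lem:twin}, the expected number of nodes of group $i$ served in the block is at most $f(m_i,W_{i-1})\le r2^{-i}$. So, given the past, the expected number of unserved nodes that get served in the block is at most
\[
rW_j+r\le2rW_j .
\]
The blocks that begin before $t+T$ have total length at most $T+W_s\le2T$. Summing over them proves the lemma.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{th:converse}]
Let $x=T/(Jn)$. By \eqref{eq:distinct}, $T\ge\E N_T(t)\ge Jn$, so $x\ge1$. Take $r=1/(5x)$. If $T\ge W_s$, Lemma~\ref{lem:rate} would give $\E N_T(t)\le\frac45Jn$. Hence $T<W_s$.

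Put $\beta=4\log_2(1/\gamma)\ge4$ and $z_j=2\beta W_j$. Let $j\ge2$ and $W=W_{j-1}$. Since $W_1\ge44/r$, we have $W\ge\max\{44,j,1/r\}$. Thus $\ln(2^{j+1}/r)\le2W$ and $W_j\le5W^32^{\beta W}$. It follows that
\[
z_j\le10\beta W^32^{\beta W}\le(\beta W)^32^{\beta W}\le2^{2\beta W}=2^{z_{j-1}}.
\]
As $T<z_s$, we obtain
\begin{align*}
\lg^{(s-1)}T\le z_1&=2\beta\lceil10\gamma^{-4}x\ln(20x)\rceil\\
&\le88\gamma^{-5}x\ln(20x).
\end{align*}

For $c\ge2$ and $v\ge1$ we have $\lg(cv)\le c\lg v$, and hence the same inequality for every iterate of $\lg$. Since $n\le(2/J)T$, the number $y=\lg^{(s-1)}n$ satisfies
\[
y\le176J^{-1}\gamma^{-5}x\ln(20x).
\]
If $x\ge y$, then \eqref{eq:converse} is immediate. Otherwise $\ln(20x)\le4\lg y$, so $x\ge J\gamma^5y/(704\lg y)$, which is \eqref{eq:converse}.

If $\bar J_T\ge J$, then for every $J'<J$ some window has $\E J_T(t)\ge J'$. Letting $J'\uparrow J$ gives the bound on $T_J$.
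\end{IEEEproof}

\section{Proof of Theorem~\ref{th:bsa}}\label{ap:bsa}

\subsubsection{States, start-up and throughput}
At a push, the holder is the winner of the last election of that step, so it has just retired. A waiting node is therefore never the holder and needs to store only its depth. Every other node stores a bounded number of flags. The common state consists of the position in the frame, the position in the program and a bounded number of outcomes. It does not involve $k$. At most one halving occurs between consecutive frames, so fair coins suffice. This gives the state counts.

Each odd slot of the start-up succeeds with probability $n2^{-n}>0$, so the start-up ends almost surely. For $n=1$ it ends at once. For $n\ge2$, consider the first halving that leaves at most one candidate. From $j\ge2$ candidates, the odds of one survivor against none are $j:1$. So one candidate is left with probability at least $\frac23$. By Markov's inequality, two or more survive $\lceil\log_2n\rceil+2$ halvings with probability at most $\frac18$. Since $\frac23-\frac18>\frac12$, the time bound follows.

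After the start-up each frame loses at most one slot, so $\hat\lambda_{out}\ge1-1/M$.

\subsubsection{One step}
Let $D$ be the number of frames in a step.

\begin{lemma}\label{lem:step}
There are absolute constants $a$ and $m_0$ such that a step that starts with $m$ active nodes has $\E D^2\le a\lg^4m$. If $m>m_0$ and $u=\log_2m$, then also $u^9\le\sqrt m$ and
\[
\E|Y|\ge2u^5,\qquad\Pr\{|Y|>u^9\}\le m^{-2}.
\]
\end{lemma}

\begin{IEEEproof}
A round of an election with $|S'|=j\ge2$ leaves a set of expected size $j/2+j2^{-j}\le1+(j-1)/2$. So the probability that $|S'|\ge2$ after $i$ rounds is at most $m2^{-i}$. The number of frames in an election therefore has second moment $O(\lg^2m)$.

Let $G$ be the number of halvings needed to empty $X$, so that $\ell=\min\{G,m\}$. For real $v\ge0$,
\begin{equation}\label{eq:G}
\Pr\{G\le v\}\le e^{-m2^{-v}},\qquad\Pr\{G>v+1\}\le m2^{-v}.
\end{equation}
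Thus $\E\ell^2=O(\lg^2m)$. A step contains at most $4\ell$ elections and $O(\ell)$ other tests, and the election coins are independent of $\ell$. Minkowski's inequality gives $\E[D^2\mid\ell]=O(\ell^2\lg^2m)$. This proves the bound on $\E D^2$.

Given $\ell$, the size $|Y|$ is binomial with mean $m2^{-\rho}$, with $\rho$ as in \eqref{eq:rho}. Let $m$ be large. By \eqref{eq:G}, $u-1<\ell\le u+3$ with probability at least $1-e^{-2}-\frac14>\frac12$. On this event $m2^{-\rho}\ge\frac18((u-1)/2)^6$. Hence $\E|Y|\ge2^{-10}(u-1)^6\ge2u^5$.

Also by \eqref{eq:G}, $\ell>u-2\log_2u$ except with probability $e^{-u^2}$. The function $v^62^{-v}$ decreases for $v\ge9$, so on this event $m2^{-\rho}\le m2^{-\ell}\ell^6\le u^8$. The Chernoff bound then gives
\[
\Pr\{|Y|>u^9\}\le e^{-u^2}+(e/u)^{u^9}\le m^{-2}
\]
for large $m$.
\end{IEEEproof}

\subsubsection{One epoch}
Only nonempty sets are pushed, so the occupied depths always form an initial segment of $\{1,\ldots,k\}$. Suppose a step starts with $m$ active nodes and $h$ free depths. Let $V_h(m)$ be the expected sum of $D^2$ over all steps until these $m$ nodes have retired, with $V_h(0)=0$. Each such step starts with at most $m$ active nodes and retires at least one. Hence
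\begin{equation}\label{eq:trivial}
V_h(m)\le am\lg^4m.
\end{equation}

\begin{lemma}\label{lem:epoch}
$V_k(n)\le a'n(\lg^{(k+1)}n)^4$ for an absolute constant $a'$.
\end{lemma}

\begin{IEEEproof}
Let $g(x)=\min\{x,\lg^9x\}$, let $g_h$ be its $h$-fold iterate, and put
\[
\varphi_h(x)=a\Bigl(\lg^4m_0+\lg^4g_h(x)+1-\frac1{\lg x}\Bigr).
\]
This function is nondecreasing in $x$ and nonincreasing in $h$. We prove $V_h(m)\le m\varphi_h(m)$ for all $h$ by induction on $m$. If $h=0$ or $m\le m_0$, it follows from \eqref{eq:trivial}.

Otherwise consider the first step, and put $y=|Y|$ and $u=\log_2m$. After $C$ retires, there remain $y'\le y$ sampled nodes and $z'\le m-y$ others, with $y'+z'<m$. If there is a push, the expected remaining sum is $V_{h-1}(y')+V_h(z')$. If not, one of $y',z'$ is zero and it is $V_h(y')+V_h(z')$. By induction, both are at most $y\varphi_{h-1}(y)+(m-y)\varphi_h(m)$. Therefore
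\begin{equation}\label{eq:rec}
V_h(m)-m\varphi_h(m)\le au^4-\E\bigl[y(\varphi_h(m)-\varphi_{h-1}(y))\bigr].
\end{equation}

If $y\le u^9=g(m)$, then $g_{h-1}(y)\le g_h(m)$ and $\lg y\le u/2$. In that case $\varphi_h(m)-\varphi_{h-1}(y)\ge a/u$. For every $y\le m$, this difference is at least $-au^4$. By Lemma~\ref{lem:step}, the expectation in \eqref{eq:rec} is at least
\[
\frac au\E y-a(u^4+1)m\Pr\{y>u^9\}\ge2au^4-\frac{a(u^4+1)}m,
\]
which is at least $au^4$. This completes the induction.

It remains to bound $g_k(n)$. Put $L_h=\lg^{(h)}n\ge1$. If $g_h(n)\le(64L_h)^9$, then
\[
\lg g_h(n)\le9(6+L_{h+1})\le63L_{h+1},
\]
and so $g_{h+1}(n)\le(64L_{h+1})^9$. The hypothesis holds for $h=0$, hence for all $h$. Thus $\lg g_k(n)\le63L_{k+1}$, and the lemma follows.
\end{IEEEproof}

\subsubsection{The Jain index}
We may assume $T\ge8M$, since otherwise the bound on $\bar J_T$ is trivial for $c_2\ge8$. The first election ends at an almost surely finite time, so windows that begin before it ends do not affect $\bar J_T$.

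Assign every frame from the first successful \textsc{Claim} onward to the step in which its final holder last won an election. Every step contains an election, so a frame assigned to step $j$ lies in step $j$ or $j+1$.

Fix a window starting at $t$, and let $\mathbf x$ be its vector of success counts. Let $\tilde{\mathbf x}$ count only the assigned frames that lie entirely in the window. For a window that begins after the first election,
\[
\textstyle\sum_ix_i\ge T/4,\qquad\|\mathbf x-\tilde{\mathbf x}\|_1\le2M.
\]
Let $\Pi$ be the projection orthogonal to the all-ones vector. For such a window,
\begin{equation}\label{eq:proj}
1-J_T(t)\le\frac{n\|\Pi\mathbf x\|^2}{(\sum_ix_i)^2}
\le\frac{32n}{T^2}\bigl(\|\Pi\tilde{\mathbf x}\|^2+4M^2\bigr).
\end{equation}

Write $\tilde{\mathbf x}=\sum_e\mathbf x^{(e)}$, where $\mathbf x^{(e)}$ counts the frames assigned to the steps of epoch $e$. Give each node an independent coin sequence for each epoch. The sets computed in an epoch, its winners and the number of successes in each of its frames do not depend on which node is the holder when it begins.

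Consequently, permuting the coin sequences of epoch $e$ among the nodes permutes the coordinates of $\mathbf x^{(e)}$. It changes no duration and no other $\mathbf x^{(e')}$. Averaging over all permutations gives $\E\langle\Pi\mathbf x^{(e)},\Pi\mathbf x^{(e')}\rangle=0$ for $e\ne e'$.

Within an epoch, different steps have disjoint sets of winners, because all winners of a step belong to its set $C$ and retire. Let $w_j(t)$ be the number of slots of step $j$ in the window. Then
\begin{align}
\E\|\Pi\tilde{\mathbf x}\|^2&\le\sum_e\E\|\mathbf x^{(e)}\|^2
\le\E\sum_j\bigl(w_j(t)+w_{j+1}(t)\bigr)^2\nonumber\\
&\le4\,\E\sum_jw_j(t)^2.\label{eq:var}
\end{align}

If step $j$ has $D_j$ frames, then $w_j(t)\le MD_j$ and $\sum_tw_j(t)\le TMD_j$. So $\sum_tw_j(t)^2\le TM^2D_j^2$. Every node wins an election in every epoch, so an epoch lasts at least $nM$ slots. The windows with $t<H$ thus meet only the first $\lceil(H+T)/(nM)\rceil$ epochs. Hence
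\[
\limsup_{H\to\infty}\frac1H\sum_{t<H}\E\sum_jw_j(t)^2\le\frac{TMV_k(n)}n.
\]
With \eqref{eq:proj} and \eqref{eq:var}, this gives $1-\bar J_T\le128M(V_k(n)+n)/T$. Lemma~\ref{lem:epoch} completes the proof.\hfill$\blacksquare$

\section{Proof of Theorem~\ref{th:local}}\label{ap:local}

\subsubsection{Lower bound}
Regard the pair of a private and a common state as a single state. Condition on the history up to time $t$. Couple each node with a \emph{ghost} that starts from the same state, uses the same random draws, and treats all its transmissions as failed. A node agrees with its ghost until it is first served. The ghosts are independent Markov chains on $K$ states with a common transition matrix, whose positive entries are at least $\gamma^2$. Put $p=\gamma^{5K^2}$.

We claim that a ghost started in a recurrent state transmits in any given slot with probability either 0 or at least $p$. We use Wielandt's theorem \cite[Sec.~8.5]{HJ}: the power $(\nu-1)^2+1$ of a primitive nonnegative $\nu\times\nu$ matrix is positive.

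Let the recurrent class have period $d$, and let its smallest cyclic subclass have size $\nu\le K/d$. Any two states of the same cyclic subclass are joined by a path of length exactly
\[
w=d\bigl((\nu-1)^2+2\bigr)\le2K^2.
\]
To see this, take $j<d$ steps into the smallest subclass, apply Wielandt's theorem to the $d$-step chain there, and take $d-j$ more steps to the target.

Suppose now that the ghost can transmit $u$ slots after its start, from some state $x$. If $u<w$, a single path gives probability at least $\gamma^{2u+1}$. If $u\ge w$, the ghost is in the cyclic subclass of $x$ after $u-w$ slots. It then moves to $x$ and transmits with probability at least $\gamma^{2w+1}$. Both bounds are at least $p$, which proves the claim.

From any state, a ghost is in a recurrent state after $K$ slots with probability at least $\gamma^{2K}$. After $t_0=K\lceil\gamma^{-2K}\ln n\rceil$ slots, the expected number of ghosts in transient states is therefore at most 1. At most $t_0$ nodes have been served by then. Group the nodes that have not been served and are in recurrent states by their state.

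The first success in a group of size $m$ requires exactly one of its ghosts to transmit. By the claim, this has probability at most $m(1-p)^{m-1}$ in each slot. The expected number of its members served in the window is thus at most
\[
\min\{m,\ Tn^2e^{-p(m-1)}\}\le1+p^{-1}\ln(Tn^2).
\]
Adding the contributions, and using $p\le\frac1{32}$ and $n\ge2$,
\begin{align*}
\E N_T(t)&\le t_0+1+K+Kp^{-1}\ln(Tn^2)\\
&\le2Kp^{-1}\ln(Tn^2)\le\gamma^{-6K^2}\ln(Tn^2).
\end{align*}
Now \eqref{eq:distinct} gives \eqref{eq:local}. The bound on $T_J$ follows as in Appendix~\ref{ap:converse}.

\subsubsection{Upper bound}
Let $b=\lceil\log_2n\rceil$. Each node tosses a coin in every slot and transmits when a tail follows $b$ consecutive heads. This needs $b+1$ states. From slot $b$ onward, a node transmits with probability $q=2^{-b-1}$, and $\frac14<nq\le\frac12$. It succeeds with probability $\theta=q(1-q)^{n-1}\ge1/(8n)$, which gives the throughput.

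A node cannot succeed in two slots at distance at most $b$, and its successes at greater distance are independent. Hence, for $t\ge b$, $\E x_i=T\theta$ and $\E x_i^2\le(T\theta)^2+T\theta$. By the Cauchy--Schwarz inequality,
\[
\E J_T(t)\ge\frac{(\E\sum_ix_i)^2}{n\,\E\sum_ix_i^2}\ge\frac1{1+1/(T\theta)}\ge1-\frac{8n}T.
\]
This completes the proof.\hfill$\blacksquare$

\section{Proof of Theorem~\ref{th:poisson}}\label{ap:poisson}

A large backlog drains slowly and blocks a private state, so new arrivals effectively have one state fewer. We turn this into an induction.

Let $\sigma\le\tau$ be bounded stopping times. A \emph{cohort} on $[\sigma,\tau]$ is an adapted sequence of sets $U_t$ of present nodes with $U_\sigma=\emptyset$. The set $U_{t+1}$ is obtained from $U_t$ by deleting any node served in slot $t$, adding the arrivals of slot $t$, and \emph{discarding} an arbitrary subset. Discarding is only bookkeeping and does not affect the network.

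The cohort has \emph{width} $j$ if its members occupy at most $j$ private states at each time $\sigma\le t<\tau$. Its \emph{deficit} $\Delta$ is the number of arrivals in slots $[\sigma,\tau)$ minus the number of members served in those slots. Equivalently, $\Delta$ is the number of discards plus $|U_\tau|$.

We show that there are constants $\mu_j>0$, depending only on $j,s,\gamma,\lambda$, such that every cohort of width $j$ satisfies
\begin{equation}\label{eq:cohort}
\E\Delta\ge\mu_j\,\E(\tau-\sigma).
\end{equation}
The theorem is the case $j=s$, $\sigma=0$, $\tau=T$ with no discards.

For $j=0$ no member is served, and Wald's identity gives $\mu_0=\lambda$. Assume \eqref{eq:cohort} for width $j-1$, write $\mu=\mu_{j-1}$, and take a cohort of width $j$.

\subsubsection{Constants and excursions}
By Lemma~\ref{lem:rate}, choose $W$ such that, of the nodes present at any given time, at most $\mu W/4$ are served in the next $W$ slots in conditional expectation. By Lemma~\ref{lem:twin}, choose $m$ such that $f(m',W)\le\mu/(4s)$ for all $m'\ge m$. Call a node \emph{crowded} at time $t$ if at least $m$ present nodes have its private state. Put
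\[
B=\lceil sm+\mu W/2+1\rceil,
\]
and let $p>0$ be the probability of at least $B$ arrivals in a slot.

Excursion $i$ begins at the first time $\sigma_i\le\tau$, after the end of the previous excursion if there is one, at which $|U_t|\ge B$. It ends at the first time $\tau_i\ge\sigma_i$ at which $|U_t|<sm$ or $t=\tau$. Let $E_i$ be the event that excursion $i$ exists, and set $\sigma_i=\tau_i=\tau$ otherwise. Let $\Delta_i$ be the number of arrivals minus the number of members served in slots $[\sigma_i,\tau_i)$.

\subsubsection{Inside an excursion}
Let $U'_t$ consist of the members of $U_t$ that arrived in slot $\sigma_i$ or later and have not been crowded at any time up to $t$. For $\sigma_i\le t<\tau_i$ we have $|U_t|\ge sm$. So one of the states occupied by $U_t$ contains only crowded nodes, and $U'$ is a cohort of width $j-1$ on $[\sigma_i,\tau_i]$. Its expected deficit is at least $\mu\,\E(\tau_i-\sigma_i)$. That deficit exceeds $\Delta_i$ by the number of services given to members of $U\setminus U'$.

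To bound these services, cut time from $\sigma_i$ into blocks of $W$ slots. A member of $U\setminus U'$ that is served in a block was either present at the start of the block or crowded at some time within it. Given the history at the start of the block, the first kind contributes at most $\mu W/4$ in expectation. For the second kind, apply Lemma~\ref{lem:twin} at each of the $W$ times to each of the at most $s$ crowded groups. This contributes at most another $\mu W/4$.

At most $(\tau_i-\sigma_i)/W+\mathbf 1_{E_i}$ blocks begin in $[\sigma_i,\tau_i)$. Hence
\begin{equation}\label{eq:exc}
\E\Delta_i\ge\frac\mu2\E(\tau_i-\sigma_i)-\frac{\mu W}2\Pr\{E_i\}.
\end{equation}

\subsubsection{Adding up}
On $E_i$, the number of discards during excursion $i$ plus $|U_{\tau_i}|$ equals $|U_{\sigma_i}|+\Delta_i\ge B+\Delta_i$. Moreover, $|U_{\tau_i}|<sm$ unless $\tau_i=\tau$, and at most one excursion ends at $\tau$. Let $Z$ be the number of discards in slots outside the excursions. Then
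\[
\Delta\ge Z+\sum_i\mathbf 1_{E_i}(B-sm+\Delta_i).
\]
By \eqref{eq:exc} and the choice of $B$,
\begin{equation}\label{eq:sum}
\E\Delta\ge\E Z+\sum_i\Pr\{E_i\}+\frac\mu2\sum_i\E(\tau_i-\sigma_i).
\end{equation}

Given the past, a slot of $[\sigma,\tau)$ outside the excursions has at least $B$ arrivals with probability $p$. In that case either a node is discarded in this slot, or an excursion begins at its end. So the first two terms on the right of \eqref{eq:sum} are together at least $p$ times the expected number of slots of $[\sigma,\tau)$ outside the excursions. This proves \eqref{eq:cohort} with $\mu_j=\min\{p,\mu/2\}$.\hfill$\blacksquare$

\end{document}
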